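# Meta-Gradients without Optimism: Trading Hints for Meta-Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Flennerhag et al. (2023) prove an $O(1/T)$ rate for meta-gradients on smooth convex functions, and conclude that a meta-learned update rule gains only a constant factor unless the meta-learner is optimistic. We show that this factor is governed by the number of meta-parameters and can be of order $T$. We construct a linear update rule with $k$ meta-parameters per parameter on which their non-optimistic algorithm has error $O(1/(kT)+1/T^2)$. We then prove that no shift-invariant rule with bounded features improves on this by more than $\log^2 T$, whatever the meta-learning rate. If gradients may be slightly stale, the same barrier applies to arbitrary time-varying linear rules. In these settings, one hint per step is worth $\tilde\Theta(T)$ meta-parameters per parameter.

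## 1 Introduction

A meta-gradient method trains two things at once. **The learner** produces iterates with a parameterised update rule. **The meta-learner** tunes the rule by differentiating the loss through it. Flennerhag et al. [1] analyse this process for a smooth convex loss and a rule that is affine in its meta-parameters. They obtain an $O(1/T)$ rate for the standard meta-update, and an $O(1/T^2)$ rate when the meta-learner receives hints that predict its next gradient. They conclude that the update rule cannot improve the dependence on $T$. Both theorems are upper bounds, so they leave this conclusion unproved.

The existing evidence concerns the identity rule, for which the method is Heavy Ball. Goujaud et al. [2] rule out acceleration of Heavy Ball with constant parameters by constructing cycles, and Hernanz [3] finds its optimal rate constant using spirals. Ma and Zhang [4] prove an $\Omega(T^{-(1+\sqrt5)/2}/\log T)$ bound for predetermined schedules. These results treat a single momentum vector and do not cover richer rules.

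In the other direction, a non-optimistic online learner can accelerate if one adds a gradient step [5] or builds optimism into the online-to-batch conversion [6]. Both approaches change the algorithm. Methods with several momentum vectors [7] or complex momentum [8] resemble our construction, but we know of no trade-off between their size and their rate.

We keep the algorithm of [1] and ask what the update rule alone can achieve. Our contributions are:

1. An explicit rule with $k$ meta-parameters per parameter and error $O(1/(kT)+1/T^2)$. For $k$ of order $T$, this is Nesterov's rate without hints (Section 5).
2. An $\Omega(1/(kT\log^2T))$ lower bound, with exact gradients, for every shift-invariant rule with bounded features and every meta-learning rate (Section 6).
3. A corresponding bound for arbitrary time-varying Jacobians under stale gradients, which both our rule and the optimistic method tolerate on quadratics (Section 6.1).

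## 2 Meta-learning meets time features

**Problem definition.** Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-smooth in the Euclidean norm, with a minimiser $x^*$ satisfying $\|x^*\|\le R$. We write $F_t=f(\bar x_t)-f(x^*)$ for the error of the iterate $\bar x_t$.

**Algorithm.** We study Algorithm 2 of [1] with unconstrained meta-parameters and a constant meta-learning rate $\beta$, as in their Theorem 3. Given weights $\alpha_t>0$ and $A_t=\sum_{s\le t}\alpha_s$, it reads

$$
x_t=\varphi_t(w_t),\qquad \bar x_t=\frac{A_{t-1}\bar x_{t-1}+\alpha_tx_t}{A_t},\qquad w_{t+1}=w_t-\beta\alpha_t\,D\varphi_t^{\top}g_t, \tag{1}
$$

where $g_t=\nabla f(\bar x_t)$. Unless stated otherwise, $\bar x_0=0$, $w_1=0$ and $\alpha_t=t$. These are the weights with which the optimistic method of [1] accelerates.

**Update rule.** Our rules are fixed in advance and never evaluate $f$ or its gradient.

**Definition 1.** A *linear rule of width $k$* is $\varphi_t(w)=J_tw$, where $J_t=[\,I_n\ \ B_t\,]\in\mathbb R^{n\times kn}$ and $\|J_t\|^2\le\lambda$. It is *shift-invariant* if, for $w=(w^1,\dots,w^k)\in(\mathbb R^n)^k$,

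$$
\varphi_t(w)=\sum_{i=1}^k a_t^i\,w^i,\qquad a_t=(1,U^tb),
$$

for some orthogonal matrix $U$ and $b\in\mathbb R^{k-1}$. We then take $\lambda=1+\|b\|^2$. A shift-invariant rule is defined in every dimension $n$.

Every linear rule preserves regret in the sense of [1], because $w^*=(x^*,0,\dots,0)$ satisfies $\varphi_t(w^*)=x^*$ for all $t$. The dependence on $t$ fits their form $\varphi(\bar x_{t-1},w)$ once $x$ carries a step counter $c$ that $f$ ignores: a rule that outputs $1+3c/2$ in this coordinate gives $\bar c_t=t$.

## 3 Width versus Optimism: An Overview

**Width replaces hints.** Our example has $\lambda=2$ and $\|w^*\|\le R$ at every width, so the bound of [1] is $O(LR^2/T)$ for all $k$. The achievable rate is better.

**Theorem 1 (Informal).** *A shift-invariant rule of width $k$ attains $F_T=O\big(LR^2(1/(kT)+1/T^2)\big)$.*

The standard analysis stalls on a sum of squared gradients. Smoothness controls the rapidly varying part of the gradient sequence. With sinusoidal features, the slowly varying part is recorded in the meta-parameters, whose distance to $w^*$ the analysis already bounds. This permits $\beta$ of order $k/(LT)$.

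**No rule does better.** Up to logarithms, this meta-learning rate is the limit.

**Theorem 2 (Informal).** *Every shift-invariant rule of width $k$ with bounded $\lambda$ has worst-case error $\tilde\Omega(LR^2/(kT))$.*

The intuition is a volume count. A slightly stale gradient expands volume by a factor $1+\Theta(\beta L)$ per step and coordinate. There are only $k+1$ directions to share this expansion, so one of them grows at rate $\beta L/k$. Exact gradients of a suitable convex function can imitate staleness, provided the iterates stay apart. A single spiral may return too close to itself, so we show that a large set of frequencies resonates and use them all at once.

## 4 Analysis preliminaries: Conversion and Interpolation

**Online-to-batch conversion.** Let

$$
S_t=\sum_{s\le t}\big(A_{s-1}\|g_s-g_{s-1}\|^2+s\|g_s\|^2\big).
$$

We use the following bound of Joulani et al. [9]:

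$$
A_tF_t+\frac{S_t}{2L}\le\sum_{s\le t}s\langle g_s,x_s-x^*\rangle. \tag{2}
$$

To verify it, write $s(x_s-x^*)=A_{s-1}(\bar x_s-\bar x_{s-1})+s(\bar x_s-x^*)$. Apply $\langle g_s,\bar x_s-y\rangle\ge f(\bar x_s)-f(y)+\|g_s-\nabla f(y)\|^2/(2L)$ with $y=\bar x_{s-1}$ and $y=x^*$, and sum.

**Interpolation.** Taylor et al. [10, Theorem 4] prove that finitely many triples $(y_i,g_i,f_i)$ are the points, gradients and values of a convex $1$-smooth function if and only if

$$
f_i-f_j-\langle g_j,y_i-y_j\rangle-\tfrac12\|g_i-g_j\|^2\ge0\quad\text{for all }i,j. \tag{3}
$$

**Quadratics.** Extreme values of $\beta$ are handled by standard arguments.

**Lemma 1.** *Run (1) with any weights and any linear rule on $f(x)=\frac\mu2\|x-x^*\|^2$, where $\|x^*\|=1$. Let $\mathcal E=\max_{\mu\in[0,1]}F_T$.*

1. *$\mathcal E\ge1/(8T^2)$.*
2. *If $B\ge\max\{1,\beta\lambda A_T\}$, then $\mathcal E\ge1/(32B)$.*
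3. *If the rule is shift-invariant, $\alpha_t=t$, $T\ge200\lambda$ and $\beta\ge T^5$, then $\mathcal E\ge1$.*

*Parts 1 and 2 also hold if $g_t$ is a fixed convex combination of $\nabla f(\bar x_t)$ and $\nabla f(\bar x_{t-1})$.*

Proof: Appendix A.1.

## 5 Analysis

Fix integers $T,q\ge1$. Set $\ell=\lceil\max\{64,\,8\sqrt{T/q}\}\rceil$ and $N=q\ell$. Our rule uses the features

$$
a_t=\Big(1,\ \big(q^{-1/2}\cos\tfrac{\pi jt}N,\ q^{-1/2}\sin\tfrac{\pi jt}N\big)_{j=1}^q\Big). \tag{4}
$$

It is shift-invariant, with width $k=2q+1$ and $\lambda=2$.

**Theorem 3.** *With the features (4) and $\beta=1/(L\ell^2)$, Algorithm (1) satisfies*

$$
F_t\le\frac{2\ell^2LR^2}{t(t+1)}\quad\text{for all }1\le t\le T.
$$

*In particular, $F_T=O\big(LR^2(1/(kT)+1/T^2)\big)$.*

*Proof.* Put $v_s=sg_s$. For $s\le0$, put $v_s=0$ and $w_s=w_1$. Define

$$
E_t=A_tF_t+\frac{\|w_{t+1}-w^*\|^2}{2\beta},\qquad \bar E=\max_{0\le t\le T}E_t.
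$$

Since $\|a_s\|^2=2$,

$$
\|w_{s+1}-w^*\|^2=\|w_s-w^*\|^2-2\beta\langle v_s,x_s-x^*\rangle+2\beta^2\|v_s\|^2.
$$

Summing and applying (2) gives

$$
E_t\le E_0+\beta\sum_{s\le t}\|v_s\|^2-\frac{S_t}{2L}. \tag{5}
$$

Consider a window $I=\{s_0+1,\dots,s_0+N\}$ that ends no later than $T$. Expand $(v_s)_{s\in I}$ in the orthonormal cosine basis, which consists of $N^{-1/2}$ and $\sqrt{2/N}\cos\big(\pi j(s-s_0-\frac12)/N\big)$ for $1\le j<N$. Call the coefficients $\hat v_j$. This basis diagonalises the path Laplacian, with eigenvalues $4\sin^2(\pi j/2N)\ge4j^2/N^2$. Therefore

$$
\sum_{j>q}\|\hat v_j\|^2\le\frac{\ell^2}4\sum_{s\in I}\|v_s-v_{s-1}\|^2.
$$

For $1\le j\le q$, the angle-addition formula and Cauchy–Schwarz give

$$
\|\hat v_j\|^2\le\frac2N\Big(\Big\|\sum_{s\in I}v_s\cos\tfrac{\pi js}N\Big\|^2+\Big\|\sum_{s\in I}v_s\sin\tfrac{\pi js}N\Big\|^2\Big).
$$

Multiplied by $-\beta/\sqrt q$, these two sums are the changes over $I$ of the two blocks of $w$ with frequency $j$. The constant block changes by $-\beta\sqrt N\hat v_0$. Hence

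$$
\sum_{j\le q}\|\hat v_j\|^2\le\frac{2}{\ell\beta^2}\|w_{s_0+N+1}-w_{s_0+1}\|^2\le\frac{16\bar E}{\ell\beta}.
$$

Next, $v_s-v_{s-1}=(s-1)(g_s-g_{s-1})+g_s$. Cauchy–Schwarz bounds its squared norm by $s(s-1)\|g_s-g_{s-1}\|^2+s\|g_s\|^2$, so $\sum_{s\le t}\|v_s-v_{s-1}\|^2\le2S_t$.

Cover $\{1,\dots,t\}$ by at most $T/N+1$ disjoint windows, the last of which ends at $t$. Then

$$
\beta\sum_{s\le t}\|v_s\|^2\le16\Big(\frac T{q\ell^2}+\frac1\ell\Big)\bar E+\frac{\beta\ell^2}2S_t\le\frac{\bar E}2+\frac{S_t}{2L}.
$$

By (5), $\bar E\le2E_0\le L\ell^2R^2$. Dividing by $A_t$ finishes the proof. ∎

## 6 Meta-Learning meets Resonance

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every shift-invariant rule of width $k$, every $\beta,L,R>0$ and every $T\ge2$, there is a convex $L$-smooth function in finite dimension, with a minimiser of norm at most $R$, on which Algorithm (1) has*

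$$
F_T\ge\frac{c\,LR^2}{\lambda^2\,kT\log^2T}.
$$

By rescaling, we take $L=R=1$. Eliminating $w$ from (1) gives

$$
x_t=-\sum_{s<t}\kappa(t-s)\,s\,g_s,\qquad\kappa(j)=\beta\langle a_{t+j},a_t\rangle. \tag{6}
$$

By the spectral theorem, $\kappa(j)=\sum_lc_l\zeta_l^j$ for at most $k$ distinct points $\zeta_l$ on the unit circle. The weights $c_l$ are positive and sum to $\beta\lambda$. The point $1$ has weight at least $\beta$. Define

$$
K(z)=2\sum_{j\ge1}\kappa(j)z^{-j}=\sum_l\frac{2c_l\zeta_l}{z-\zeta_l},\qquad\Delta(z)=1-\frac1z,\qquad H=\frac K\Delta.
$$

Gradients proportional to $z^t/t$ produce iterates $\bar x_t\approx-H(z)g_t$. If $-H(z)$ is close to a real number $u$, they are nearly the gradients of a quadratic with curvature $1/u$. We will work at the scales

$$
\gamma=\frac{10^4\lambda^2\log T}T,\qquad\eta=C_0\,k\gamma\log T,
$$

where $C_0$ is a large absolute constant. If $\eta\le1$, then $\gamma\le1/2$ and $T\ge10^4\lambda^2$.

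**Definition 2.** A *resonant family* consists of numbers $r\ge\gamma$ and $\sigma>0$, a probability measure $\mathsf P$ on $(-\pi,\pi]$, and a measurable function $u(\omega)\in[3,7]$. With $z=e^{r+i\omega}$, they must satisfy:

- **(R1)** $|1+H(z)/u(\omega)|\le\sigma/100$ almost surely.
- **(R2)** $\|1-\varrho e^{-id\omega}\|_{L^2(\mathsf P)}\ge\sigma$ for all integers $d\ge1$ and all $\varrho\in[0,e^{-rd/2}]$.
- **(R3)** $\sigma|\Delta(z)|\ge1000\lambda/T$ almost surely.

Condition (R2) keeps the iterates apart. Conditions (R1) and (R3) make the deviation from a quadratic small compared with that separation.

**Lemma 2.** *If $\beta\lambda=\eta\le1$, a resonant family exists.*

**Lemma 3.** *If $\beta\lambda=\eta\le1$ and a resonant family exists, then $F_T\ge T^6$ on some convex $1$-smooth function with a minimiser of norm $1$.*

Proofs: Appendices A.2 and A.3.

*Proof of Theorem 4.* If $\eta>1$, Lemma 1(1) gives the claim. Suppose $\eta\le1$, and put $\beta_0=\eta/\lambda\ge1/T$.

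If $\beta\le\beta_0$, apply Lemma 1(2) with $B=\eta T^2$. If $\beta\ge T^5$, apply Lemma 1(3).

Otherwise, let $f$ be the function that Lemmas 2 and 3 provide for $\beta_0$. Running (1) with rate $\beta$ on the $1$-smooth function $(\beta_0/\beta)f$ produces the same iterates. Its error is at least $(\beta_0/\beta)T^6\ge1$. ∎

### 6.1 Arbitrary linear rules

We can drop shift-invariance if the method must tolerate the *stale gradients*

$$
g_t=\tfrac78\nabla f(\bar x_t)+\tfrac18\nabla f(\bar x_{t-1}). \tag{7}
$$

**Theorem 5.** *Let $\alpha_t=t^\nu$ for a fixed $\nu\ge0$. Run (1) for $T\ge2$ steps with the gradients (7), any linear rule of width $k$ and any $\beta>0$. There is a quadratic $f(x)=\frac\mu2\|x-x^*\|^2$, with $\mu\le L$ and $\|x^*\|\le R$, for which one of the following holds:*

1. *From the zero initialisation, $F_T\ge c_\nu LR^2/(\lambda kT\log T)$, where $c_\nu>0$ depends only on $\nu$.*
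2. *We have $x^*=0$, and some initialisation with $\|(\bar x_0,w_1)\|\le R$ leads to $\max_{t\le T}\|\bar x_t\|\ge T^{10}R$.*

Staleness alone is not the obstacle, as the next result shows.

**Corollary 1.** *Let $f$ be a convex $L$-smooth quadratic. Use $\alpha_t=t$ and the gradients (7), and suppose $\|\bar x_0-x^*\|\le R$ and $\|w_1-w^*\|\le R$. With $\beta=1/(4L\ell^2)$, the rule (4) has $F_t=O(\ell^2LR^2/t^2)$ and $\|\bar x_t-x^*\|=O(R)$ for $t\le T$. The optimistic method of [1], with the identity rule, hints $g_{t-1}$ and $\beta=1/(16L)$, has $F_t=O(LR^2/t^2)$.*

Proofs: Appendix A.4.

## 7 Conclusion

An update rule can change the dependence of meta-gradients on the horizon. For each $p\in[1,2]$, width $\tilde\Theta(T^{p-1})$ is necessary and sufficient for a bounded shift-invariant rule to reach error $O(T^{-p})$. Optimism reaches $p=2$ at width one, so its benefit can be measured as a factor of $\tilde\Theta(T)$ in the number of meta-parameters.

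Our bounds differ by a factor $\log^2T$. With exact gradients, the lower bound assumes shift-invariant features and $\alpha_t=t$. We do not know whether it extends to all linear rules without the staleness used in Theorem 5.

## Appendix A: Proofs

### A.1 Quadratics

For a shift-invariant rule, let $X_t$ and $p_t$ be the values of $x_t$ and $\bar x_t$ when (6) receives the constant scalar gradient $-1$. Then

$$
X_t=\sum_{j<t}(t-j)\kappa(j)=\frac\beta2\Big(\Big\|\sum_{s\le t}a_s\Big\|^2-\lambda t\Big)\ge\frac\beta2(t^2-\lambda t),
$$

where both sums start at $1$. Using $|\kappa|\le\beta\lambda$ and $\sum_{s\le t}s^3=A_t^2$, we obtain

$$
|X_{t+1}-X_t|\le\beta\lambda t,\qquad p_t\le\frac{\beta\lambda t^2}2,\qquad p_t\ge\frac{\beta t^2}8\ \text{ if }t\ge4\lambda. \tag{8}
$$

**Proof of Lemma 1.** The quantity $P(\mu)=1-\langle\bar x_T,x^*\rangle$ is a polynomial of degree less than $T$, with $P(0)=1$. Let $Q(v)=vP(v^2)$, so that $\mathcal E\ge\frac12\max_{[-1,1]}Q^2$.

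For part 1, Bernstein's inequality gives $1=Q'(0)\le2T\max_{[-1,1]}|Q|$.

For part 2, take $\mu=1/(4B)$. Since $\|\bar x_t\|\le B\max_{s<t}\|g_s\|$, induction gives $\|\bar x_t\|\le1/2$. Hence $F_T\ge\mu/8$.

For part 3, we have $|Q'''(0)|=6p_T\ge\frac34T^7$. Three applications of Markov's polynomial inequality give $|Q'''(0)|\le(2T)^6\max_{[-1,1]}|Q|$. Hence $\max_{[-1,1]}|Q|\ge2$. ∎

### A.2 Resonant families exist

We use three elementary facts. First, $K+\eta=\sum_lc_l(z+\zeta_l)/(z-\zeta_l)$, and each term has positive real part when $|z|>1$. Keeping only the term with $\zeta_l=1$ gives

$$
\operatorname{Re}K\ge-\eta+\frac\eta\lambda\cdot\frac{1-|z|^{-2}}{|\Delta|^2}. \tag{9}
$$

Second, $\operatorname{Re}\Delta\ge|\Delta|^2/2$ when $|z|\ge1$. Third, for $\varrho\in[0,1]$,

$$
|1-\varrho e^{i\phi}|\ge\max\{1-\varrho,\ |\sin(\phi/2)|\}. \tag{10}
$$

**Proof of Lemma 2.** There are two cases.

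*Case 1: $H(z)=-u$ for some $u\in[3,7]$ and $z=e^{r+i\omega}$ with $r\ge\gamma$.* Let $\mathsf P$ be the point mass at $\omega$, and let $\sigma=\frac16\min\{|\Delta|,\gamma/|\Delta|\}$. Condition (R1) is immediate.

Since $\operatorname{Re}K=-u\operatorname{Re}\Delta\le0$, (9) gives $|\Delta|^2\ge\gamma/\lambda$. Thus $\sigma|\Delta|\ge\gamma/(6\lambda)$, which implies (R3).

For (R2), note that $|\omega|/\pi\le|\Delta|\le1-e^{-r}+|\omega|$. If $d|\omega|\le\pi$, then (10) gives the lower bound $\max\{1-e^{-r/2},|\omega|/\pi\}\ge|\Delta|/6$. Otherwise $d>1/|\Delta|$, and (10) gives $1-e^{-\gamma/(2|\Delta|)}\ge\sigma$.

*Case 2: there is no such pair $(u,z)$.* Write $\langle\cdot\rangle$ for the average over the circle $|z|=e^\gamma$. We use Jensen's formula, as in Bode's sensitivity integral. For $u\in[3,7]$ and real $\theta$, define

$$
Q_\theta=u\Delta+(1-\theta\Delta)K.
$$

The function $zQ_\theta(z)\prod_l(z-\zeta_l)$ is a polynomial of degree at most $k+1$ with leading coefficient $u$. Since $K(0)=-2\eta$, its roots $z_j$ satisfy $\prod_j|z_j|=|1+2\eta\theta/u|$. Jensen's formula gives

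$$
I(\theta):=\big\langle\log|Q_\theta/u|\big\rangle=\sum_j(\log|z_j|-\gamma)_+.
$$

We have $I(0)=0$ by the case assumption, and always $I(-\theta)\ge0$. For $\theta\in(0,1]$,

$$
I(\theta)\ge\log(1+2\eta\theta/u)-(k+1)\gamma\ge\eta\theta/7-2k\gamma.
$$

Take $\theta=c_1/\log T$, where $c_1$ is a small absolute constant fixed below. Taking $C_0\ge112/c_1$ ensures $I(\theta)\ge\eta\theta/8$.

Now $Q_\theta Q_{-\theta}/Q_0^2=1-\theta^2K^2/(u+H)^2$. Integrating $I(\theta)+I(-\theta)-2I(0)$ over $u$ therefore yields

$$
\langle G\rangle\ge\frac{\eta\theta}2,\qquad\text{where } G(z)=\int_3^7\log\Big(1+\frac{\theta^2|K|^2}{|u+H|^2}\Big)du. \tag{11}
$$

Let $u_0(z)$ be the point of $[3,7]$ nearest to $-H(z)$, and let $h=|u_0+H|$. Put $\xi=10^{-5}$, and let $\Omega$ be the part of the circle on which $h\le\xi|\Delta|$. We show that $\Omega$ is large.

For $u\in[3,7]$ we have $|u+H|^2\ge h^2+(u-u_0)^2$. Also $|K|\le(7+h)|\Delta|$ and $|\Delta|\le2$. Outside $\Omega$, this gives

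$$
G\le\frac{\pi\theta^2|K|^2}h\le\frac{30\,\theta^2|K|}\xi.
$$

Moreover, $\langle|K|\rangle\le2\eta\langle|z-1|^{-1}\rangle\le C\eta\log T$ for an absolute constant $C$, because $1/T\le\gamma\le1/2$. We fix $c_1$ so that the complement of $\Omega$ contributes at most $\eta\theta/4$ to (11).

On $\Omega$, (9) gives

$$
-\eta\le\operatorname{Re}K\le-u_0\operatorname{Re}\Delta+\xi|\Delta|^2\le-|\Delta|^2.
$$

So $|\Delta|\le\sqrt\eta$ and $|K|\le8\sqrt\eta$ there. Since $\int_{\mathbb R}\log(1+a^2/v^2)\,dv=2\pi a$ for $a\ge0$, we get $G\le16\pi\theta\sqrt\eta$ on $\Omega$. By (11), the normalised measure of $\Omega$ is at least $\sqrt\eta/(64\pi)$.

Put $b=\sqrt\eta/1000$, so this measure is at least $4b$. For each integer $d\ge1$, the set $Z_d=\{\omega:|\sin(d\omega/2)|\le b\}$ has normalised measure $\frac2\pi\arcsin b\le b$. Let $\mathsf P$ be uniform on $\Omega\setminus Z_1$, and take $r=\gamma$, $u=u_0$ and $\sigma=b/2$.

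- (R1) holds because $h/u_0\le\xi\sqrt\eta/3\le\sigma/100$.
- (R2) follows from (10), because $\mathsf P(Z_d)\le1/3$.
- (R3) holds for large $C_0$, because $|\Delta|\ge b$ outside $Z_1$ by (10). ∎

### A.3 From resonance to a convex function

We prescribe a trajectory with two components and then interpolate it, following the approach to cycles in [2]. The *signal* grows along the resonant family. The *clock* keeps the iterates apart while the signal is starting up.

**Proof of Lemma 3.**

*Step 1: a window in which $p_t$ sets records.* Let $\tau$ maximise $p_t/t$ over $1\le t\le T/2$, and let $m=p_\tau/\tau$. By (8), $m\ge\beta T/20$ and $\tau\ge T/(10\lambda)$. By maximality, $p_\tau-p_s\ge m$ for all $s<\tau$.

Put $d_t=p_t-p_{t-1}$. Taking differences in $(t+1)p_t-(t-1)p_{t-1}=2X_t$ gives

$$
(t+2)d_{t+1}=(t-1)d_t+2(X_{t+1}-X_t).
$$

By (8) and induction, for $0\le j\le T/(140\lambda)$,

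$$
d_{\tau+j}\ge m-j(3m/\tau+2\beta\lambda)\ge m(1-70\lambda j/T)\ge m/2.
$$

Since $\beta T\ge40$, it follows that

$$
p_t-p_s\ge1\quad\text{whenever } s<t\text{ and }\tau<t\le\tau+T/(140\lambda). \tag{12}
$$

*Step 2: the clock.* Let $y_t$ be the averaged iterates of (1) on the scalar function $\frac{\mu_0}2(y-1)^2$, with $\mu_0=T^{-5}$. The linear map from gradients to averaged iterates has $\ell_\infty$ operator norm at most $\eta A_T\le T^2$. Hence

$$
|y_t|\le2\mu_0T^2,\qquad|y_t-\mu_0p_t|\le2\mu_0^2T^4\le\mu_0/4.
$$

For the pairs $(s,t)$ in (12), we conclude that

$$
\sqrt{\mu_0}\,|y_t-y_s|\ge T^{-8},\qquad\sqrt{\mu_0}\,|y_t-1|\ge T^{-8}. \tag{13}
$$

*Step 3: the signal.* Regard $L^2(\mathsf P;\mathbb C)$ as a real Hilbert space. With $\varepsilon=T^{-15}$, prescribe the gradients

$$
\tilde g_t=0\quad(t\le\tau),\qquad\tilde g_t(\omega)=\varepsilon z^{t-\tau}/t\quad(t>\tau).
$$

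For $t>\tau$ their modulus is $b_t=\varepsilon e^{r(t-\tau)}/t$, which increases because $r\ge2/\tau$. Let $\tilde x_t$ be the resulting averaged iterates. They vanish for $t\le\tau$.

For $t>\tau$, the unaveraged iterate (6) equals $-\frac\varepsilon2Kz^{t-\tau}$, up to a tail of modulus at most $\varepsilon\eta/(1-e^{-\gamma})\le\varepsilon T$. To average it, use

$$
tz^{t-\tau}=\Gamma_t-\Gamma_{t-1},\qquad\Gamma_t=z^{t-\tau}\,\frac{t+1-1/\Delta}{\Delta}.
$$

Since $|K|\le2T$ and $|\Gamma_\tau|\le2T^2$,

$$
\Big|\tilde x_t+H\Big(1-\frac1{(t+1)\Delta}\Big)\tilde g_t\Big|\le3\varepsilon T^3.
$$

By (R3), $1/((t+1)|\Delta|)\le\sigma/100$. By (R2) with $\varrho=0$, we have $\sigma\le1$. Together with (R1), these show that the residual $e_t=\tilde g_t-\tilde x_t/u$ satisfies

$$
\|e_t\|\le\bar e_t:=\sigma b_t/44+3\varepsilon T^3.
$$

The bound $\bar e_t$ increases with $t$, and $e_t=0$ for $t\le\tau$.

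*Step 4: separation.* On $\mathbb R\oplus L^2(\mathsf P;\mathbb C)$, let $\Lambda$ multiply the first component by $\mu_0$ and the second by $1/u$. Write $\|x\|_\Lambda^2=\langle x,\Lambda x\rangle$. Define

$$
\bar x_t=(y_t,\tilde x_t),\qquad x^*=(1,0),\qquad g_t=\Lambda(\bar x_t-x^*)+(0,e_t),\qquad f_t=\tfrac12\|\bar x_t-x^*\|_\Lambda^2.
$$

Add an index $*$ with the point $x^*$ and with zero gradient, residual and value. Let $s<t$ or $s=*$, and put $D=\|\bar x_t-\bar x_s\|_\Lambda$. We claim that

$$
\max\{\|e_s\|,\|e_t\|\}\le D/20. \tag{14}
$$

If $t\le\tau$, both residuals vanish.

If $t>\tau$ and $e^{r(t-\tau)}<T^6$, then $t$ lies in the window (12) and $\bar e_t\le T^{-9}$. Now (14) follows from (13).

If $e^{r(t-\tau)}\ge T^6$, then $\bar e_t\le\sigma b_t/22$, since (R3) gives $\sigma\ge500/T$. For $s>\tau$ and $d=t-s$,

$$
\tilde g_s=\varrho e^{-id\omega}\tilde g_t,\qquad\varrho=(t/s)e^{-rd}\le e^{-rd/2}.
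$$

For the remaining $s$, the signal gradient is zero, which corresponds to $\varrho=0$. Thus (R2) gives $\|\tilde g_t-\tilde g_s\|\ge\sigma b_t$. As $\Lambda\preceq I$,

$$
D\ge\|(\tilde x_t-\tilde x_s)/u\|\ge\sigma b_t-2\bar e_t\ge20\bar e_t.
$$

This proves (14).

*Step 5: interpolation.* For any ordered pair $(i,j)$, the left side of (3) equals

$$
\tfrac12D^2-\langle e_j,\tilde x_i-\tilde x_j\rangle-\tfrac12\big\|\Lambda(\bar x_i-\bar x_j)+(0,e_i-e_j)\big\|^2.
$$

By (14) and $u\in[3,7]$, this is at least

$$
D^2\Big(\frac12-\frac{\sqrt7}{20}-\frac12\Big(\frac1{\sqrt3}+\frac1{10}\Big)^2\Big)\ge0.
$$

So a convex $1$-smooth function on the finite-dimensional span of the data interpolates them. Its gradient vanishes at $x^*$, and by induction (1) follows the prescribed trajectory on it.

Finally, $b_T\ge T^{-16}e^{\gamma T/2}$, and hence $F_T=f_T\ge\frac12(b_T-\bar e_T)^2\ge T^6$. ∎

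### A.4 Stale gradients

**Proof of Theorem 5.** Take $L=R=1$ and $B=CkT\log T$, with $C$ large in terms of $\nu$. If $\lambda B>T^2$, alternative 1 follows from Lemma 1(1). If $\beta A_T\le B$, it follows from Lemma 1(2).

Otherwise take $x^*=0$ and $\mu=B/(\beta A_T)\le1$. The map $(\bar x_{t-1},w_t)\mapsto(\bar x_t,w_{t+1})$ is linear. Put $\rho_t=\alpha_t/A_t$. A row operation removes the term in $\nabla f(\bar x_t)$, so the determinant of this map is

$$
\det\begin{pmatrix}(1-\rho_t)I&\rho_tJ_t\\-\frac18\beta\mu\alpha_tJ_t^\top&I\end{pmatrix}
=\det\Big((1-\rho_t)I+\tfrac18\beta\mu\alpha_t\rho_tJ_tJ_t^\top\Big).
$$

Since $J_tJ_t^\top\succeq I$, the $n$-th root of the determinant over all $T$ steps is at least

$$
\frac{B}{8A_T^2}\prod_{t=2}^T\Big(1+\frac{\beta\mu\alpha_t^2}{8A_{t-1}}\Big).
$$

For $t>T/2$ we have $\beta\mu\alpha_t^2/A_{t-1}\ge4^{-\nu}B/T^2$. Because $B\le T^2$ and $A_T\le T^{\nu+1}$, the displayed quantity is at least $T^{28k}$ for large $C$.

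The state has dimension $(k+1)n$, so some unit initial state reaches norm at least $T^{14}$. On the other hand, with $X=\max_{0\le t\le T}\|\bar x_t\|$, the final state has norm at most

$$
X+1+\sqrt\lambda BX\le1+2T^2X.
$$

Hence $X\ge T^{10}$. ∎

**Proof of Corollary 1.** Let $D_s=\frac12\|\bar x_s-\bar x_{s-1}\|^2_{\nabla^2f}$ and $M_s=(7F_s+F_{s-1})/8$. Expanding the quadratic gives

$$
s\langle g_s,x_s-x^*\rangle=A_sF_s-A_{s-1}F_{s-1}+\tfrac18(7A_{s-1}-A_s)D_s+sM_s.
$$

For $s\ge2$ we have $A_s\le3A_{s-1}$, so the coefficient of $D_s$ is at least $A_{s-1}/2$. For $s=1$ it is $-1/8$.

Convexity of the squared norm gives $\|g_s\|^2\le2LM_s$, and $\|g_s-g_{s-1}\|^2\le2L(7D_s+D_{s-1})/8$ for $s\ge2$. Therefore

$$
\frac{S_t}{2L}\le\frac54\sum_{s=2}^tA_{s-1}D_s+\frac{D_1}8+\sum_{s=1}^tsM_s.
$$

Combining these with $D_1\le2F_0+2F_1$ yields

$$
\sum_{s\le t}s\langle g_s,x_s-x^*\rangle-A_tF_t-\frac{S_t}{8L}\ge\frac34M_1-\frac5{32}D_1\ge-F_0.
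$$

So (2) holds with $4L$ in place of $L$ and an additional $F_0\le LR^2/2$ on the right.

The proof of Theorem 3 uses $f$ only through (2). It now gives $\bar E\le2(E_0+F_0)\le2R^2/\beta$. This bounds $F_t$, and also gives $\|x_t-x^*\|\le\sqrt2\|w_t-w^*\|=O(R)$.

For the optimistic method, with first hint zero, the regret bound in Section 4 of [1] gives

$$
\sum_{s\le t}s\langle g_s,x_s-x^*\rangle\le\frac{R^2}{2\beta}+2\beta S_t.
$$

With $\beta=1/(16L)$, the last term cancels $S_t/(8L)$, leaving $A_tF_t=O(LR^2)$. ∎
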